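# Exact Reserves for Robust Learning-Based Online Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned policy for edge-weighted online bipartite matching can be made $\rho$-competitive against an expert by holding back a reserve against the expert's future gains. The known reserve is sufficient, but it can override decisions that are safe. In this paper, we determine the reserve that is both necessary and sufficient. If the algorithm and the expert have $a$ and $b$ units of an offline item left, and weights range over $(0,m]$, that item needs exactly $m\,\mathbb E(\mathrm{Bin}(b,\rho)-a)^+$. This can be exponentially smaller than the known reserve $\rho m(b-a)^+$. If weights lie in $[1,M]$, the reserve vanishes at $a=\rho b+\kappa\sqrt{\rho(1-\rho)b}+O(1)$, where the Halfin–Whitt function of $\kappa$ equals $1/M$. As a consequence, when weights can be arbitrarily small, we obtain the exact worst-case price of robustness in average reward for all capacities. We also give exact conditions for free disposal and for fractional experts.

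## 1 Introduction

Advertising, recommendation and task assignment all require matching a stream of requests to resources of limited capacity. Reinforcement learning (RL) often does this well on average, but it offers no protection on an unusual input. An operator who already runs an expert algorithm may therefore adopt RL only if it earns at least a $\rho$ fraction of the expert's reward on every input.

Li, Yang and Ren (2023) provide this guarantee with an algorithm called LOMAR. They observe that meeting the target so far is not enough, because the expert may own capacity that the algorithm has already spent. LOMAR therefore follows RL only when its surplus covers a reserve, which charges $\rho$ times the maximum weight for each such unit.

In this paper, we ask how large the reserve really has to be. An excessive reserve removes robust policies from the search space, and no amount of training can bring them back. LOMAR's reserve is enough for an algorithm that recovers by copying the expert. However, an algorithm that needs only a $\rho$ fraction of the reward can copy the expert selectively and make its capacity last longer.

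We solve the resulting game and obtain OMER (Online Matching with Exact Reserves). Against Greedy, or against a black-box expert, OMER overrides an RL decision only if no algorithm could stay robust after taking it. Its reserve is a sum over offline items. Each term is a binomial expectation when weights can be arbitrarily small, and obeys a square-root law when they cannot.

We then determine how much of the average reward of unconstrained RL can be kept, which Li et al. left open. For example, take $\rho=0.8$, capacities of $10^4$, and an additive allowance of $10^{-4}$ times the largest possible reward. Exact reserves keep more than $17.8\%$ of any policy's reward in expectation, and no robust algorithm can guarantee more than $20.01\%$. LOMAR cannot guarantee more than $0.0125\%$, however it is trained.

## 2 Related Works

Online bipartite matching originates with Karp et al. (1990). Edge weights have been studied with free disposal (Feldman et al., 2009) and with known price ranges (Ball and Queyranne, 2009). Tradeoffs between following advice and competing with the offline optimum appear in Mahdian et al. (2007), Jin and Ma (2022), Choo et al. (2025) and Lindermayr et al. (2026). The last of these maintains per-vertex reserves as dual certificates for fractional allocation. By contrast, our benchmark is an online expert, our decisions are integral, and the guarantee holds on every run.

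The closest work is Li et al. (2023). We take from it the objective, the virtual run of the expert, and the idea of protecting an invariant by a fallback action. Yang et al. (2023) give sufficient conditions of a similar kind for Markov decision processes. Braverman et al. (2026) bound additive regret against budgeted experts whose spending stays near a common schedule. Interfering with a policy only when necessary is the aim of shielding (Alshiekh et al., 2018). We compute such a shield explicitly for matching.

Our techniques also have precedents. Binomial values arise when an adversary equalizes two outcomes, as in sequence prediction (Cover, 1965), option pricing (Cox et al., 1979) and expert games (Abernethy et al., 2008). Our binomial and Poisson upper bounds are instances of the method of conditional expectations. Harvey et al. (2020) solve a two-expert regret game using the heat equation with a square-root boundary, and a similar idea suggests our comparison function in Appendix C.3.

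## 3 Problem Formulation

### 3.1 Model

Each offline item $u\in\mathcal U$ has a capacity $c_u\ge1$ and known weight bounds $0\le\ell_u\le m_u<\infty$, with $m_u>0$. Online items arrive one at a time, and their number is unknown. An online item $v$ reveals an arbitrary set of edges. An edge to $u$ has a positive weight $w_{uv}\in[\ell_u,m_u]$. The algorithm irrevocably skips $v$ or matches it to a neighbor with remaining capacity. Free disposal is treated in Appendix A.

An expert $\pi$ runs on its own virtual copy of the capacities. If it is randomized, we fix its seed; Appendix B compares with its expected reward instead. We call $\pi$ *non-idling* if it matches every single-edge arrival whenever it has the capacity. Greedy, the default expert of Li et al., is non-idling.

Let $R$ and $R^\pi$ be the rewards collected so far by the algorithm and the expert. Let $a_u$ and $b_u$ be their remaining capacities at $u$.

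### 3.2 Objective

Fix $\rho\in(0,1]$ and $B\ge0$. For a distribution over inputs $\mathcal G$, the problem of Li et al. is

$$\max\ \mathbb E_{\mathcal G}[R(\mathcal G)]\qquad\text{s.t.}\quad R(\mathcal G)\ge\rho R^\pi(\mathcal G)-B\ \ \text{for all }\mathcal G.\tag{1}$$

A deterministic algorithm is *robust* if it satisfies the constraint. A randomized algorithm is robust if it is a distribution over robust deterministic ones. Since the input can stop at any time, robustness means that the *slack*

$$\sigma=R-\rho R^\pi+B$$

is nonnegative after every arrival.

**Definition 1 (Safety).** A history is *safe* if $\sigma\ge0$ and some online continuation keeps $\sigma\ge0$ on every sequence of further arrivals.

In this notation, LOMAR accepts an RL decision if and only if the resulting state satisfies

$$\sigma\ge\sum_u\rho\,m_u(b_u-a_u)^+.\tag{2}$$

Otherwise it copies the expert if it can, and skips if it cannot. It maintains (2) after every arrival (Li et al., 2023, Appendix C.1).

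## 4 Design of Online Switching with Exact Reserves

### 4.1 Online Switching

OMER uses a reserve function $h_u$ for each offline item, defined in Section 4.2, and maintains

$$\sigma\ge\sum_u h_u(a_u,b_u).\tag{3}$$

**Algorithm 1 (OMER).** Start with $a_u=b_u=c_u$ and $\sigma=B$. For each arrival $v$:

1. Run the expert. If it matches $v$ to $u$, decrease $b_u$ by one and $\sigma$ by $\rho w_{uv}$.
2. Obtain a feasible RL decision. Take it if (3) would hold afterwards.
3. Otherwise, use the *fallback*. Match $v$ to the expert's choice $u$ if $a_u\ge1$ and $w_{uv}\ge h_u(a_u-1,b_u)-h_u(a_u,b_u)$. In all other cases, skip.
4. Update $a$ and $\sigma$ according to the decision taken.

Unlike LOMAR's fallback, Step 3 may decline the expert's choice even when it is available.

### 4.2 Robustness Constraint

Consider one offline item and drop its subscript. Suppose that the remaining capacities are $a,b\ge1$ and the expert takes an edge of weight $w$. Copying the expert adds $(1-\rho)w$ to the slack, while skipping subtracts $\rho w$. The slack needed beforehand is therefore, respectively,

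$$T_{\rm match}(w)=h(a-1,b-1)-(1-\rho)w,\qquad T_{\rm skip}(w)=h(a,b-1)+\rho w.$$

The adversary chooses $w$ or stops. Accordingly, we set $h(a,0)=0$, $h(0,b)=\rho mb$, and

$$h(a,b)=\Big(\max_{w\in[\ell,m]}\min\{T_{\rm match}(w),T_{\rm skip}(w)\}\Big)^+.\tag{4}$$

A maximizer is $h(a-1,b-1)-h(a,b-1)$ clipped to $[\ell,m]$. Thus, $h_u$ can be tabulated with $O(c_u^2)$ arithmetic operations.

### 4.3 Robustness Analysis

We first show that these single-item games describe the whole matching problem. The proofs for this section are in Appendix C.

**Theorem 4.1.**

(i) *For every expert, a history satisfying (3) is safe, and OMER is robust with every RL policy.*

(ii) *For every non-idling expert, a history violating (3) is not safe.*

Part (ii) also applies to any method that treats the expert as a black box, since the expert might be non-idling from now on.

A robust algorithm visits only safe histories. Hence, against a non-idling expert, OMER never overrides a robust policy, and maximizing its average reward over all policies is equivalent to problem (1).

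Next, we evaluate the reserve. Write $X_b\sim\mathrm{Bin}(b,\rho)$.

**Theorem 4.2.** *If $\ell=0$, then*

$$h(a,b)=m\,\mathbb E(X_b-a)^+.\tag{5}$$

*For every $\ell$, we have $h(a,b)\le m\,\mathbb E(X_b-a)^+\le\rho m(b-a)^+$. The last inequality is strict when $\rho<1$ and $0<a<b$.*

To interpret (5), imagine copying each future match of the expert with probability $\rho$, and paying $m$ whenever capacity has run out. The expected payment is exactly the slack that a deterministic algorithm needs in the worst case. The threshold in Step 3 becomes $m_u\Pr[X_{b_u}\ge a_u]$. This is Littlewood's (1972) booking rule for a binomial demand, although the input here is adversarial.

The first unit spent ahead of the expert costs $h(b-1,b)=m\rho^b$, whereas LOMAR charges $m\rho$. Table 1 gives further values. The two reserves agree when $\rho=1$ or all capacities are one, so our result also shows that LOMAR's test is exact in those cases.

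| $a$ | 9 | 8 | 7 | 6 | 5 |
|---|---|---|---|---|---|
| LOMAR | 0.5 | 1 | 1.5 | 2 | 2.5 |
| Exact | 0.001 | 0.012 | 0.066 | 0.238 | 0.615 |

*Table 1. Reserves for $b=10$, $\rho=1/2$, $\ell=0$ and $m=1$.*

When $\ell>0$, each copied match adds at least $(1-\rho)\ell$ to the slack. The reserve can then be zero even though $a<b$. We locate this transition up to a constant number of units. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Theorem 4.3.** *Let $\rho<1$, $\ell>0$ and $M=m/\ell>1$. Let $\kappa>0$ be the unique solution of*

$$1+\frac{\kappa\,\Phi(\kappa)}{\varphi(\kappa)}=M,\tag{6}$$

*and write $s=\sqrt{\rho(1-\rho)b}$. There is a constant $C=C(\rho,M)$ such that, for all $a\ge0$ and $b\ge1$,*

$$h(a,b)=0\ \text{ if }\ a\ge\rho b+\kappa s+C,\qquad h(a,b)>0\ \text{ if }\ a\le\rho b+\kappa s-C.$$

*Moreover, $\big|h(a,b)/\ell-s\,g\big((a-\rho b)/s\big)^+\big|\le C$, where*

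$$g(z)=\frac{\kappa}{\varphi(\kappa)}\big(z\Phi(z)+\varphi(z)\big)-Mz.$$

In other words, guaranteeing a $\rho$ fraction of an arbitrary $b$-unit expert, with no additive loss, takes $\rho b+\kappa s+O(1)$ units. Above this level at every item, the naive test $\sigma\ge0$ is already correct. For example, $M=5$ gives $\kappa\approx1.06$. The reciprocal of the left side of (6) is the delay probability in the square-root staffing rule of Halfin and Whitt (1981).

## 5 Average Reward under Exact Reserves

We now compare robust algorithms with unconstrained RL. Running the expert with probability $\rho$ and RL otherwise keeps a $1-\rho$ fraction of the RL reward, but is robust only in expectation. The reserve tells us what is possible when every run must be robust.

Define the capacity vectors that can be given away at the start,

$$\mathcal J=\Big\{j\in\prod_u\{0,\dots,c_u\}:\ \sum_u h_u(c_u-j_u,c_u)\le B\Big\}.$$

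This set contains the zero vector. Maximizing over distributions $\mu$ on $\mathcal J$, let

$$\gamma^*=\max_\mu\ \min_u\ \frac{\mathbb E_{j\sim\mu}[j_u]}{c_u}.$$

The proofs for this section are in Appendix D.

**Theorem 5.1.**

(i) *For every expert and every online policy $\alpha$, some robust algorithm satisfies $\mathbb E[R]\ge\gamma^*\,\mathbb E[R^\alpha]$ on every input.*

(ii) *If all $\ell_u=0$, there are an expert and an input with offline optimum $\mathrm{OPT}>0$ on which every robust algorithm earns at most $\gamma^*\,\mathrm{OPT}$.*

Part (ii) applies in particular to the distribution concentrated on that input. Thus, when all $\ell_u=0$, $\gamma^*$ is exactly the worst ratio, over experts and distributions, between the values of (1) with and without its constraint.

Let $c_{\min}=\min_uc_u$ and $\beta=B/\sum_uc_um_u$.

**Corollary 5.2.** *Let $\rho<1$.*

(a) *If all $\ell_u=0$ and $0<\beta<1$, then*

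$$1-\rho-\sqrt{\frac{\ln(1/\beta)}{2c_{\min}}}\ \le\ \gamma^*\ \le\ 1-\rho+\beta.$$

*However it is trained, LOMAR cannot guarantee a fraction above $\beta/\rho$.*

(b) *If $B=0$ and $m_u/\ell_u=M\in(1/\rho,\infty)$ for all $u$, then*

$$\gamma^*\ge1-\rho-\kappa\sqrt{\rho(1-\rho)/c_{\min}}-(C+1)/c_{\min}.$$

*However it is trained, LOMAR cannot guarantee any positive fraction.*

The negative statements use Greedy with a floor price as the expert. With plain Greedy, the gap can still be exponential.

**Proposition 5.3.** *Let $B=0$ and $\rho<1$, and let the expert be Greedy. For all large $c$, there is an input with two arrivals and capacities $1$ and $c$ on which OMER, with a suitable policy, earns more than $\frac{1-\rho}{2}\rho^{-c}$ times what LOMAR earns with any policy.*

## 6 Conclusion

We have characterized when a matching algorithm can still remain $\rho$-competitive against an expert. The characterization gives a switching rule that excludes no robust policy, a square-root law for the capacity that robustness requires, and the exact price of robustness when weights can be arbitrarily small.

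Our necessity proof uses up to $\sum_ub_u$ further single-edge arrivals. If fewer arrivals are known to remain, or if every arrival is adjacent to all offline items, condition (3) is still sufficient but need not be necessary. The exact reserve in these cases remains open.

# Appendix

## A Free Disposal

With free disposal, an offline item accepts any number of matches and earns its $c_u$ largest weights. Let $y_{u,i}$ and $y^\pi_{u,i}$, for $i\le c_u$, be these weights for the algorithm and the expert, padded with zeros. Here, non-idling means accepting every single-edge arrival that increases the reward.

**Theorem A.1.** *A history is safe if*

$$B+\sum_u\ \min_{\theta\in\{0\}\cup[\ell_u,m_u]}\ \sum_{i=1}^{c_u}\Big(\max\{y_{u,i},\theta\}-\rho\max\{y^\pi_{u,i},\theta\}\Big)\ge0.\tag{7}$$

*For a non-idling expert, this condition is also necessary.*

*Proof.* For sufficiency, copy the expert from now on. Let $S$ be the multiset of weights that both add to $u$ up to any later time. For any multiset $Z$ with at least $c_u$ elements, the sum of its $c_u$ largest elements is at most $c_u\theta+\sum_{w\in Z}(w-\theta)^+$. Equality holds when $\theta$ is the $c_u$-th largest element.

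Choose $\theta$ to give equality for the algorithm, and put $Q=\sum_{w\in S}(w-\theta)^+$. At $u$, the algorithm earns $\sum_i\max\{y_{u,i},\theta\}+Q$, and the expert earns at most $\sum_i\max\{y^\pi_{u,i},\theta\}+Q$. Since $(1-\rho)Q\ge0$, the slack is at least the left side of (7).

For necessity, let $\theta_u$ attain the minimum at $u$. Send $c_u$ single-edge arrivals of weight $\theta_u$ to each $u$ with $\theta_u>0$. The expert ends with $\sum_i\max\{y^\pi_{u,i},\theta_u\}$ at $u$, and the algorithm with at most $\sum_i\max\{y_{u,i},\theta_u\}$. The final slack is therefore at most the left side of (7). ∎

## B Fractional and Randomized Experts

We return to the model without disposal. A fractional expert assigns amounts $x_{uv}\ge0$ to the edges of $v$, with $\sum_ux_{uv}\le1$ and $\sum_vx_{uv}\le c_u$. It earns $\sum x_{uv}w_{uv}$, and its remaining capacities $b_u$ are real. The matching probabilities of a randomized expert are an example.

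Our algorithm remains deterministic and integral, and safety now refers to all feasible future decisions of the expert. Let $N_\lambda$ be Poisson with mean $\lambda$, and put $P(a,b)=\mathbb E(N_{\rho b}-a)^+$.

**Theorem B.1.** *If all $\ell_u=0$, a history is safe if and only if $\sigma\ge\sum_um_uP(a_u,b_u)$.*

*Proof.* For sufficiency, we find a decision that does not decrease $\sigma-\sum_um_uP(a_u,b_u)$. Temporarily allow matching to an item with $a_u=0$. Since $P(-1,b)=P(0,b)+1$ and $w_{uv}\le m_u$, such a match is no better than skipping.

Choose $u$ with probability $\rho x_{uv}$, and skip otherwise. The expected change of $\sigma$ is zero. For every convex function $f$ on the integers,

$$\mathbb Ef(N_\lambda)\ge f(0)+\lambda\big(f(1)-f(0)\big).$$

For $\lambda\le1$, the right side is the expectation of $f$ under a Bernoulli variable of mean $\lambda$. Let $\xi_u$ indicate the choice of $u$. Splitting $N_{\rho b_u}$ into independent Poisson variables of means $\rho x_{uv}$ and $\rho(b_u-x_{uv})$ gives

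$$\mathbb E\,P(a_u-\xi_u,\,b_u-x_{uv})\le P(a_u,b_u).$$

Hence, the required decision exists.

For necessity, take $n$ large. For each $u$ with $b_u>0$, let the expert assign $b_u/n$ to each of the next $n$ single-edge arrivals at $u$. This is the game of Section 4.2 with $(\rho,b_u)$ replaced by $(\rho b_u/n,\,n)$. The proofs in Appendices C.1 and C.2 treat one item at a time, so they allow $\rho$ to depend on $u$. They show that safety requires

$$\sigma\ge\sum_um_u\,\mathbb E\big(\mathrm{Bin}(n,\rho b_u/n)-a_u\big)^+.$$

Let $n\to\infty$. Each expectation tends to $P(a_u,b_u)$, because $\mathbb E(X-a)^+=\mathbb EX-a+\mathbb E(a-X)^+$ and the last term is a finite sum. ∎

Taking $\rho=1$ and $a_u=b_u=c_u$, the minimax additive loss of deterministic online rounding is exactly

$$\sum_um_u\frac{c_u^{\,c_u+1}e^{-c_u}}{c_u!}\ \le\ \sum_um_u\sqrt{\frac{c_u}{2\pi}}.$$

The same Poisson constant appears in the correlation gap of uniform matroids (Yan, 2011).

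## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

For any state $(\sigma,a,b)$, let $D=\sigma-\sum_uh_u(a_u,b_u)$.

**Lemma C.1.**

(a) *An arrival handled by the fallback does not decrease $D$.*

(b) *Suppose $h_u(a_u,b_u)>0$, and let $\varepsilon>0$. There is a single-edge arrival at $u$ such that, if the expert matches it, every decision increases $D$ by at most $\varepsilon$.*

*Proof.* If the expert skips, so does the fallback, and $D$ is unchanged. Suppose the expert takes weight $w$ at $u$, where the capacities before the arrival are $(a,b)$.

If $a=0$, the algorithm cannot use $u$, and skipping changes $D$ by $\rho(m-w)\ge0$. This gives (a), and $w=m$ gives (b).

If $a\ge1$, matching to $u$ changes $D$ by $h(a,b)-T_{\rm match}(w)$, and skipping changes it by $h(a,b)-T_{\rm skip}(w)$. The fallback selects the smaller of the two $T$-values, so (4) gives (a). If $h(a,b)>0$, the positive part in (4) is inactive. By continuity, some positive $w\in[\ell,m]$ makes both $T$-values at least $h(a,b)-\varepsilon$. This gives (b). ∎

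For part (i), suppose $D\ge0$. Using the fallback forever keeps $D\ge0$, and hence $\sigma\ge0$. Next, $h(b,b)=0$ by induction on $b$, since $T_{\rm match}\le0$ on the diagonal. Thus, OMER starts with $D=B\ge0$. Both Step 2 and Step 3 preserve $D\ge0$.

For part (ii), suppose $D<0$. While some $h_u(a_u,b_u)$ is positive, send the arrival of Lemma C.1(b) with $\varepsilon<|D|$. A positive reserve implies $b_u\ge1$, so the expert matches it. Each step keeps $D<0$ and decreases $\sum_ub_u$. The process therefore ends with all reserves zero, and then $\sigma=D<0$. ∎

### C.2 Proof of Theorem 4.2

Let $H(a,b)=\mathbb E(X_b-a)^+$. Then $mH$ and $h$ agree when $a=0$ or $b=0$. For $a,b\ge1$,

$$H(a,b)=\rho H(a-1,b-1)+(1-\rho)H(a,b-1),$$

$$H(a-1,b-1)-H(a,b-1)=\Pr[X_{b-1}\ge a].$$

The weight cancels in the $\rho$-weighted average of the two options:

$$\min\{T_{\rm match},T_{\rm skip}\}\le\rho T_{\rm match}+(1-\rho)T_{\rm skip}=\rho h(a-1,b-1)+(1-\rho)h(a,b-1).\tag{8}$$

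Induction on $b$ now gives $h\le mH$ for every $\ell$.

Let $\ell=0$, and assume $h=mH$ at level $b-1$. The weight

$$w^*=m\Pr[X_{b-1}\ge a]\in[0,m]\tag{9}$$

makes the two options equal, so (8) is tight. This proves (5).

Finally, $H(a,b)=0$ for $a\ge b$. For $a<b$, the variable $(X_b-a)^+$ is at most the number of successes in the last $b-a$ trials, whose mean is $\rho(b-a)$. If $a\ge1$ and $\rho<1$, this inequality is strict on the positive-probability event that only the last trial succeeds. ∎

### C.3 Proof of Theorem 4.3

By scaling, assume $\ell=1$ and $m=M$. All constants depend only on $\rho$ and $M$. The left side of (6) increases from $1$ to infinity on $[0,\infty)$, so $\kappa$ is well defined. Put

$$A=\frac{\kappa}{\varphi(\kappa)}=\frac{M-1}{\Phi(\kappa)},\qquad\eta=M-A=1-\frac{\kappa(1-\Phi(\kappa))}{\varphi(\kappa)}.$$

Mills' inequality $1-\Phi(\kappa)<\varphi(\kappa)/\kappa$ gives $0<\eta<1$. Since $g'=A\Phi-M$, we have

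$$g(\kappa)=0,\qquad g'(\kappa)=-1,\qquad-M\le g'\le-\eta.\tag{10}$$

We compare $h$ with

$$F(a,b)=A\,\mathbb E(a-X_b)^+-M(a-\rho b).$$

Its boundary values are $F(0,b)=\rho Mb=h(0,b)$ and $F(a,0)=-\eta a\le0$. For $a,b\ge1$, define

$$d=F(a-1,b-1)-F(a,b-1)=M-A\Pr[X_{b-1}\le a-1]\in[\eta,M].$$

Conditioning on one trial gives $F(a,b)=\rho F(a-1,b-1)+(1-\rho)F(a,b-1)$. Therefore,

$$F(a-1,b-1)=F(a,b)+(1-\rho)d,\qquad F(a,b-1)=F(a,b)-\rho d.\tag{11}$$

The number $d$ is the weight that equalizes the two options for $F$, and the adversary may use it only when $d\ge1$. The next lemma shows that it becomes unavailable just where $F$ is near zero.

**Lemma C.2.** *There are constants $C_1,C_2\ge0$ with the following properties, where $z=(a-\rho b)/s$.*

(a) *For $a\ge0$ and $b\ge1$, we have $|F(a,b)-s\,g(z)|\le C_1$.*

(b) *For $a,b\ge1$, if $d\ge1$ then $F(a,b)\ge-C_2$, and if $d\le1$ then $F(a,b)\le C_2$.*

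*Proof.* The nonuniform Berry–Esseen theorem (Nagaev, 1965), applied to Bernoulli trials, gives a constant $K_\rho$ such that, for all real $y$ and all $b\ge1$,

$$\big|\Pr[X_b\le\rho b+sy]-\Phi(y)\big|\le\frac{K_\rho}{s(1+|y|^3)}.$$

Integrating, we obtain

$$\mathbb E(a-X_b)^+=s\int_{-\infty}^z\Pr[X_b\le\rho b+sy]\,dy=s\big(z\Phi(z)+\varphi(z)\big)+O(1).$$

This proves (a).

Next, $\Pr[X_{b-1}\le a-1]$ lies between $\Pr[X_b\le a-1]$ and $\Pr[X_b\le a]$. Both equal $\Phi(z)+O(1/s)$, so

$$d-1=A\big(\Phi(\kappa)-\Phi(z)\big)+O(1/s).\tag{12}$$

If $d\ge1$ and $z\le\kappa$, then $F\ge-C_1$ by (a) and (10). If $d\le1$ and $z\ge\kappa$, then likewise $F\le C_1$.

Two cases remain: $d\ge1$ with $z>\kappa$, and $d\le1$ with $z<\kappa$. In both, (12) gives $|\Phi(z)-\Phi(\kappa)|=O(1/s)$.

For $b$ above a constant $b_0$, this forces $|z-\kappa|\le1$. Since $\varphi$ is bounded below on that interval, $|z-\kappa|=O(1/s)$. Then $|s\,g(z)|\le sM|z-\kappa|=O(1)$, and (a) gives $|F|=O(1)$.

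For $b\le b_0$, the two cases contain only finitely many pairs $(a,b)$. Indeed, $z<\kappa$ bounds $a$. Also, $d\ge1$ forces $a<b$, because $a\ge b$ gives $d=\eta<1$. Enlarging $C_2$ covers these pairs. ∎

**Lemma C.3.** *With $K=C_2+M$, we have $F-C_2\le h\le(F+K)^+$ for all $a,b\ge0$.*

*Proof.* Both bounds hold when $a=0$ or $b=0$. We use induction on $b$, take $a,b\ge1$, and write $F$ for $F(a,b)$.

*Case 1: $d\le1$.* Lemma C.2 gives $F-C_2\le0\le h(a,b)$. For each $w\in[1,M]$, the induction hypothesis and (11) give

$$T_{\rm match}(w)\le\big(F+K+(1-\rho)d\big)^+-(1-\rho)w\le(F+K)^+,$$

since $0<d\le w$. The upper bound follows from (4).

*Case 2: $d>1$.* The weight $w=d$ is allowed. By the induction hypothesis and (11), both $T$-values at this weight are at least $F-C_2$. This proves the lower bound.

By Lemma C.2, $F\ge-C_2$. Hence, (11) shows that $F(a-1,b-1)+K$ and $F(a,b-1)+K$ are both nonnegative. The induction hypothesis then bounds the right side of (8) by their weighted average, which is $F+K$. This proves the upper bound. ∎

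Combining the two lemmas,

$$\big(s\,g(z)-C_1-C_2\big)^+\le h(a,b)\le\big(s\,g(z)+C_1+K\big)^+.$$

Take $C=(C_1+K)/\eta$. Then $|h-s\,g(z)^+|\le C$. If $s(z-\kappa)\ge C$, then (10) gives $s\,g(z)\le-\eta C$, so $h=0$. If $s(z-\kappa)\le-C$, then $s\,g(z)\ge\eta C>C_1+C_2$, so $h>0$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

(i) Draw $j$ from an optimal distribution $\mu$. For each $u$, draw a uniformly random $j_u$-element subset $I_u$ of $\{1,\dots,c_u\}$. Run two virtual processes:

- The first applies the fallback to every arrival, starting from $a_u=c_u-j_u$, $b_u=c_u$ and $\sigma=B$. It proposes the matches that it makes.
- The second runs $\alpha$ with full capacities. It proposes the $k$-th match of $\alpha$ to $u$ exactly when $k\in I_u$.

At each arrival, execute the heaviest proposal, if there is one. Each process continues from its own virtual state, whichever proposal is executed.

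The processes propose $u$ at most $c_u-j_u$ and $j_u$ times, respectively, so the matching is feasible. Its reward is at least the total weight proposed by either process. The first starts with $D\ge0$ because $j\in\mathcal J$. By Lemma C.1(a), its proposals total at least $\rho R^\pi-B$ on every run. The second proposes each match of $\alpha$ to $u$ with probability $\mathbb E[j_u]/c_u\ge\gamma^*$.

(ii) Let the expert be Greedy restricted to edges of weight at least $r=\min_um_u\rho^{c_u}$. We first check that Theorem 4.1(ii) holds for this expert. The adversary only uses items with a positive reserve, for which $a_u\le b_u-1$. There, the weight (9) satisfies Lemma C.1(b) with $\varepsilon=0$, including when $a_u=0$. This weight is at least $m_u\rho^{b_u-1}\ge r$, so the expert accepts it.

By the minimax theorem, there is a probability vector $p$ on $\mathcal U$ such that

$$\sum_up_uj_u/c_u\le\gamma^*\qquad\text{for all }j\in\mathcal J.$$

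Let $0<\delta<r$. For each $u$ with $p_u>0$, send $c_u$ single-edge arrivals of weight $\delta p_u/c_u$. The expert skips them all, and $\mathrm{OPT}=\delta$.

Suppose a robust algorithm accepts $j_u$ arrivals at $u$. Its history is safe, so

$$\sum_uh_u(c_u-j_u,c_u)\le\sigma\le B+\delta.$$

There are only finitely many vectors $j$. For sufficiently small $\delta$, this inequality therefore forces $j\in\mathcal J$. The reward is then $\delta\sum_up_uj_u/c_u\le\gamma^*\delta$. ∎

### D.2 Proof of Corollary 5.2

(a) Let $\gamma$ be the stated lower bound, which we may assume is positive. Take $j_u=\lceil\gamma c_u\rceil$, and let $Y_u\sim\mathrm{Bin}(c_u,1-\rho)$. By (5) and Hoeffding's inequality,

$$h_u(c_u-j_u,c_u)=m_u\mathbb E(j_u-Y_u)^+\le m_uc_u\Pr[Y_u<\gamma c_u]\le m_uc_ue^{-2c_u(1-\rho-\gamma)^2}\le\beta m_uc_u.$$

Summing over $u$ shows $j\in\mathcal J$, so $\gamma^*\ge\gamma$.

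Conversely, $\mathbb E(j_u-Y_u)^+\ge j_u-(1-\rho)c_u$. Hence, every $j\in\mathcal J$ satisfies $\sum_um_uj_u\le(1-\rho+\beta)\sum_um_uc_u$. Averaging over $\mu$ gives $\gamma^*\le1-\rho+\beta$.

For LOMAR, use the expert from Appendix D.1. Send $c_u$ single-edge arrivals of weight $\delta m_u$ to each $u$, with $\delta<\rho$ small enough that the expert skips them all. If LOMAR accepts $j_u$ of them at $u$, then (2) gives $(\rho-\delta)\sum_um_uj_u\le B$. It therefore earns at most a $\beta/(\rho-\delta)$ fraction of the reward of the policy that accepts everything. Let $\delta\to0$.

(b) Take

$$j_u=\Big\lfloor(1-\rho)c_u-\kappa\sqrt{\rho(1-\rho)c_u}-C\Big\rfloor^+.$$

By Theorem 4.3 and $h_u(c_u,c_u)=0$, every $h_u(c_u-j_u,c_u)$ is zero. Thus, $j\in\mathcal J$, which gives the bound.

For LOMAR, send one single-edge arrival of weight $\ell_u$, and let the expert have a floor price above $\ell_u$. Since $\ell_u<\rho m_u$, matching it violates (2). LOMAR earns zero. ∎

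### D.3 Proof of Proposition 5.3

Let $u_1$ and $u_2$ have capacities $1$ and $c$, with $\ell=0$ and $m=1$. Take $c\ge2$ large enough that $\delta=2\rho^c/(1-\rho)\le1$. The first arrival has weight $\delta$ to $u_1$ and weight $(1+\rho)\delta/2$ to $u_2$. The second has a single edge of weight $1$ to $u_1$.

Greedy matches the first arrival to $u_1$. Skipping it makes the slack negative. Matching it to $u_2$ gives slack $(1-\rho)\delta/2=\rho^c$, which is below LOMAR's reserve $\rho$. Hence, LOMAR must use $u_1$, and it earns $\delta$ in total.

The exact reserve after using $u_2$ is $h(c-1,c)=\rho^c$, so OMER permits this decision. It then permits matching the second arrival to $u_1$, which increases the slack and leaves the reserve unchanged. OMER earns more than $1$, and the ratio exceeds $1/\delta$. ∎
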